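# The convergence ball of Newton's method in Banach space by one integration by parts

Claude

*Autonomous unpublished manuscript*

Wang's theorem gives the exact radius of the convergence ball of Newton's method, with a quadratic error bound, at a zero where the derivative is invertible and satisfies a radius Lipschitz condition with a nondecreasing $L$ average. We prove the theorem in full by one integration by parts. The proof uses no majorant function, no double integral and no monotonicity lemma for integral means of $L$. Short proofs of the companion results on uniqueness and optimality are included.

## 1. Introduction

Let $f$ map a domain in a real or complex Banach space $X$ into a Banach space $Y$, and let $x^*$ be a zero of $f$ at which the Fréchet derivative is invertible. We ask for the largest open ball $B(x^*,r)$ from which Newton's method

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad n=0,1,\ldots,\tag{1.1}$$

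is sure to converge to $x^*$. When $f'(x^*)^{-1}f'$ has Lipschitz constant $L$, the answer is $r=2/(3L)$ (Traub & Woźniakowski, 1979; see also Wang, 2000, for the history). For analytic $f$ with invariant $\gamma$ it is $r=(5-\sqrt{17})/(4\gamma)$ (Smale, 1986). Wang (2000) united these results by letting $L$ be a nondecreasing function of the distance to $x^*$. His main result is Theorem 3.1 below.

Wang's proof estimates $f'(x)^{-1}$ and the Taylor remainder separately, and evaluates the resulting double integral. It also shows, by an auxiliary computation, that $t^{-2}\int_0^tL(u)u\,du$ is nondecreasing. It then treats first the invariance of the ball and afterwards the rate. Wang & Li (2003) weakened the monotonicity assumption on $L$. Ferreira (2009, 2011) recast the argument in terms of a scalar majorant function, keeping the two estimates and, for the rate, the monotonicity of a quotient. Proinov (2009) placed such results in a general theory of gauge functions.

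Our proof rests on a single identity. If $x^*=0$, $f'(0)=I$, and $y$ is the Newton iterate of $x$, then

$$y=\int_0^1 d\bigl[f'(\tau x)\bigr]\,(\tau x-y).\tag{1.2}$$

Wang's hypothesis is precisely a bound on the integrator $d[f'(\tau x)]$. Taking norms in (1.2) therefore gives the numerator and the denominator of his constant $q$ together. Moreover, $L$ enters the estimate as a density, so its monotonicity can be used pointwise. One inequality then gives both the invariance and the rate.

The theorems in this paper are Wang's, and two devices in the proof have clear precedents. Absorbing the new error into the left-hand side is customary for generalized equations (see Cibulka *et al.*, 2018, Section 6). Comparing radii by a dilation is the idea behind Proinov's quasi-homogeneous functions (see Proinov, 2016, Section 2). A similar rescaling gives the shortest proof of the monotonicity lemma known to us, in Ferreira *et al.* (2011, Proposition 10). Identity (1.2) is a Stieltjes form of Taylor's formula, which we have not seen used for this problem.

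## 2. Lipschitz conditions along a radius

Let $L$ be a positive integrable function on $(0,r)$. Write $\rho(x)=\|x-x^*\|$ and $x^\tau=x^*+\tau(x-x^*)$. In Wang's terminology, the *radius Lipschitz condition with the $L$ average* is

$$\|f'(x^*)^{-1}(f'(x)-f'(x^\tau))\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad x\in B(x^*,r),\ 0\le\tau\le1.\tag{2.1}$$

Its case $\tau=0$ is the *centre Lipschitz condition with the $L$ average*,

$$\|f'(x^*)^{-1}f'(x)-I\|\le\int_0^{\rho(x)}L(u)\,du,\qquad x\in B(x^*,r).\tag{2.2}$$

Replacing $f$ by $z\mapsto f'(x^*)^{-1}f(x^*+z)$ preserves these conditions and only translates the zeros and the Newton iterates. In the proofs we therefore take $x^*=0$ and $f'(0)=I$.

For an operator-valued function $A$ on $[0,1]$ and an integrable $w\ge0$, the notation $\|dA\|\le w\,d\tau$ means that $\|A(\beta)-A(\alpha)\|\le\int_\alpha^\beta w\,d\tau$ whenever $\alpha<\beta$. Condition (2.1), applied at the point $\beta x$ with the ratio $\alpha/\beta$, says that

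$$\|d[f'(\tau x)]\|\le\|x\|\,L(\tau\|x\|)\,d\tau,\qquad 0<\|x\|<r.\tag{2.3}$$

We use the two basic rules for the Riemann–Stieltjes integral, and only for an affine function $v:[0,1]\to X$. If $\|dA\|\le w\,d\tau$, then

$$\int_0^1dA\,v=\bigl[Av\bigr]_0^1-\int_0^1Av'\,d\tau,\qquad\Bigl\|\int_0^1dA\,v\Bigr\|\le\int_0^1w\,\|v\|\,d\tau.\tag{2.4}$$

To check them, let a subscript $j$ denote the value at $j/m$, and let $m\to\infty$ in the telescoping identity

$$\sum_{j=1}^m(A_j-A_{j-1})v_{j-1}=A_mv_m-A_0v_0-\frac1m\sum_{j=1}^mA_jv'$$

and in the triangle inequality for its left-hand side.

Beyond this, we need only the fundamental theorem of calculus and the invertibility of a bounded operator $T$ with $\|T-I\|<1$.

## 3. The convergence ball

**THEOREM 3.1** (Wang, 2000) Let $f$ be continuously differentiable in $B(x^*,r)$, with $f(x^*)=0$ and $f'(x^*)$ invertible. Assume that (2.1) holds with $L$ positive and nondecreasing, and that

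$$\int_0^rL(u)(r+u)\,du\le r.\tag{3.1}$$

Then for every $x_0\in B(x^*,r)$ the sequence (1.1) is well defined, converges to $x^*$, and satisfies

$$\|x_n-x^*\|\le q^{2^n-1}\|x_0-x^*\|,\qquad n=1,2,\ldots,\tag{3.2}$$

where $q=0$ if $x_0=x^*$, and otherwise

$$q=\frac{\int_0^{\rho(x_0)}L(u)u\,du}{\rho(x_0)\bigl(1-\int_0^{\rho(x_0)}L(u)\,du\bigr)}<1.\tag{3.3}$$

Condition (3.1) is Wang's condition that the quotient in (3.3), with $r$ in place of $\rho(x_0)$, be at most 1. We have only cleared its positive denominator.

*Proof.* The point $x^*=0$ is fixed by the iteration, so let $s=\|x_0\|>0$. Put

$$a=\int_0^1sL(\tau s)\,d\tau,\qquad b=\int_0^1\tau\,sL(\tau s)\,d\tau.$$

Since $L(\tau s)\le L(\tau r)$, condition (3.1) gives

$$a+b\le s\int_0^1(1+\tau)L(\tau r)\,d\tau\le\frac sr<1.\tag{3.4}$$

Hence $a<1$ and $q=b/(1-a)<1$.

Let $\|x\|=\theta s$ with $0<\theta\le1$, and put $A(\tau)=f'(\tau x)$. Since $L(\tau\theta s)\le L(\tau s)$, (2.3) gives

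$$\|dA\|\le\theta\,sL(\tau s)\,d\tau.\tag{3.5}$$

In particular $\|f'(x)-I\|\le a<1$, so the Newton iterate $y=x-f'(x)^{-1}f(x)$ exists. Integrating by parts,

$$\int_0^1dA(\tau)\,(\tau x-y)=f'(x)(x-y)+y-f(x)=y.$$

Taking norms and using (3.5), we find $\|y\|\le\theta b\|x\|+a\|y\|$, that is,

$$\|y\|\le q\,\theta^2s.\tag{3.6}$$

So the iterates exist and stay in the closed ball of radius $s$, and $\theta_n=\|x_n\|/s$ satisfies $\theta_0=1$ and $\theta_{n+1}\le q\theta_n^2$. Thus $\theta_n\le q^{2^n-1}$. $\square$

**REMARK** The identity has a geometric meaning. Evaluate at $y$ the linearization of $f$ at $\tau x$, namely $f(\tau x)+f'(\tau x)(y-\tau x)$. As the point of tangency slides from $0$ to $x$, this value moves from $y$ to $0$. The two terms containing $f'(\tau x)x$ cancel in its differential, leaving $dA(\tau)(y-\tau x)$. The proof bounds $\|y\|$ by the length of this path.

## 4. The uniqueness ball

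**THEOREM 4.1** (Wang, 2000) Let $f$ be continuously differentiable in $B(x^*,r)$, with $f(x^*)=0$ and $f'(x^*)$ invertible. Assume that (2.2) holds with $L$ positive and integrable, and that

$$\int_0^rL(u)(r-u)\,du\le r.\tag{4.1}$$

Then $x^*$ is the only zero of $f$ in $B(x^*,r)$.

*Proof.* If $f(x)=0$ and $0<\|x\|<r$, then $x=\int_0^1(I-f'(\tau x))x\,d\tau$. Taking norms and dividing by $\|x\|$ gives the contradiction

$$1\le\int_0^1\!\!\int_0^{\tau\|x\|}L(u)\,du\,d\tau<\int_0^1\!\!\int_0^{\tau r}L(u)\,du\,d\tau=\frac1r\int_0^rL(u)(r-u)\,du\le1.\qquad\square$$

Wang uses an auxiliary iteration here. Arguing directly with a second zero is known (see Ferreira *et al.*, 2011, Lemma 17). Replacing $\|x\|$ by $r$ before evaluating the integral makes a monotonicity lemma unnecessary in this proof too.

## 5. The optimality of the two radii

**THEOREM 5.1** (Wang, 2000) Let $L$ be positive and integrable on $(0,R)$, and let $0<r<R$. There is a continuously differentiable real function $h$ on $(-R,R)$, with $h(0)=0$ and $h'(0)=1$, which satisfies (2.1) on that interval and has the following properties.

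(i) If equality holds in (3.1), then Newton's method for $h$ does not converge from $x_0=r$.

(ii) If equality holds in (4.1), then $h(r)=0$.

Thus, in the case of equality, the radii in Theorems 3.1 and 4.1 cannot be enlarged.

*Proof.* We use Wang's example, up to sign. Let $h$ be the odd function with $h'(t)=1-\int_0^{|t|}L(u)\,du$. It satisfies (2.1) with equality, and

$$h(r)=r-\int_0^rL(u)(r-u)\,du,\qquad 2rh'(r)-h(r)=r-\int_0^rL(u)(r+u)\,du.$$

The first formula proves (ii). In case (i) we have $h'(r)=r^{-1}\int_0^rL(u)u\,du>0$, and the second formula shows that the Newton iterate of $r$ is $-r$. Since $h$ is odd, $x_n=(-1)^nr$. $\square$

The example also shows that the weight $u$ in the numerator of Wang's quotient cannot be omitted. Without it, $L=1/10$ and $r=9$ would be admissible, although $h$ has a Newton cycle at $\pm20/3$.

## 6. Corollaries

In this section $f$ is continuously differentiable in the ball concerned, $f(x^*)=0$, and $f'(x^*)$ is invertible. The two classical cases follow as in Wang (2000).

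**COROLLARY 6.1** Let $L$ be a positive constant. If (2.1) holds with $r=2/(3L)$, then (3.2) holds for every $x_0\in B(x^*,r)$, with

$$q=\frac{L\rho(x_0)}{2(1-L\rho(x_0))}<1.$$

If (2.2) holds with $r=2/L$, then $x^*$ is the only zero in $B(x^*,2/L)$.

*Proof.* The left-hand sides of (3.1) and (4.1) are $3Lr^2/2$ and $Lr^2/2$. $\square$

**COROLLARY 6.2** Let $L(u)=2\gamma(1-\gamma u)^{-3}$ with $\gamma>0$. If (2.1) holds with $r=(5-\sqrt{17})/(4\gamma)$, then (3.2) holds for every $x_0\in B(x^*,r)$, with

$$q=\frac{\delta}{1-4\delta+2\delta^2}<1,\qquad\delta=\gamma\rho(x_0).$$

If (2.2) holds with $r=1/(2\gamma)$, then $x^*$ is the only zero in $B(x^*,1/(2\gamma))$.

*Proof.* For $0<t<1/\gamma$,

$$\int_0^tL(u)\,du=\frac1{(1-\gamma t)^2}-1,\qquad\int_0^tL(u)u\,du=\frac{\gamma t^2}{(1-\gamma t)^2}.$$

Hence (3.1) reads $2(\gamma r)^2-5\gamma r+1\ge0$, and (4.1) reads $\gamma r\le\frac12$. $\square$

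**REMARK** The same proof gives the known extension to order $1+p$ (Wang & Li, 2003; Ferreira, 2011, Theorem 14 and Remark 4). In Theorem 3.1, replace the monotonicity of $L$ by that of $u^{1-p}L(u)$, where $0<p\le1$. Then $\theta L(\theta u)\le\theta^pL(u)$ for $0<\theta\le1$. The conclusion of (3.4) becomes $a+b\le(s/r)^p<1$, and the factor $\theta$ in (3.5) becomes $\theta^p$. Therefore $\theta_{n+1}\le q\theta_n^{1+p}$, and

$$\|x_n-x^*\|\le q^{((1+p)^n-1)/p}\|x_0-x^*\|.$$

## References

Where an arXiv number is given, the numbering of cited statements follows that version.

CIBULKA, R., DONTCHEV, A. L. & KRUGER, A. Y. 2018 Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.* **457**, 1247–1282. arXiv:1701.02078.

FERREIRA, O. P. 2009 Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle. *IMA J. Numer. Anal.* **29**, 746–759.

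FERREIRA, O. P. 2011 Local convergence of Newton's method under majorant condition. *J. Comput. Appl. Math.* **235**, 1515–1522. arXiv:1002.4534.

FERREIRA, O. P., GONÇALVES, M. L. N. & OLIVEIRA, P. R. 2011 Local convergence analysis of the Gauss–Newton method under a majorant condition. *J. Complexity* **27**, 111–125. arXiv:1003.5004.

PROINOV, P. D. 2009 General local convergence theory for a class of iterative processes and its applications to Newton's process. *J. Complexity* **25**, 38–62.

PROINOV, P. D. 2016 General convergence theorems for iterative processes and applications to the Weierstrass root-finding method. *J. Complexity* **33**, 118–144. arXiv:1503.05243.

SMALE, S. 1986 Newton's method estimates from data at one point. *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics* (R. Ewing, K. Gross & C. Martin, eds). New York: Springer, pp. 185–196.

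TRAUB, J. F. & WOŹNIAKOWSKI, H. 1979 Convergence and complexity of Newton iteration for operator equations. *J. Assoc. Comput. Mach.* **26**, 250–258.

WANG, X. 2000 Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **20**, 123–134.

WANG, X. & LI, C. 2003 Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II. *Acta Math. Sin. (Engl. Ser.)* **19**, 405–412.
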